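# How many subregions can multiple cross-validation bear?

Claude

*Autonomous unpublished manuscript*

Multiple cross-validation chooses the primary resolution level of a thresholded wavelet density estimator by cross-validating its linear part on each of $m$ subregions and keeping the smallest answer. We determine what happens when the subdivision is refined. Suppose the wavelet is Hölder continuous, compactly supported and of order $r$. Suppose also that, on the interval of interest, the density is piecewise smooth and both it and its $r$th derivative are bounded away from zero. For subregions of equal length (merged around singularities), with $m\to\infty$ and $m\le n/(\log n)^3$, we show that integrated squared error has exact order

$$n^{-2r/(2r+1)}+\min\{n^{-1}m\log m,\ (n^{-1}\log n)^{2r/(2r+1)}\}.$$

Thus the optimal rate survives if and only if $m\log m=O(n^{1/(2r+1)})$. In a range of $m$ beyond this threshold we find the exact constant. Away from singularities, subregions may be chosen after seeing the data, provided their component intervals are of larger order than $n^{-1/(2r+1)}\log n$, and this length is sharp. Finally, for subdivisions below the threshold, replacing the minimum by a trimmed power mean gives an asymptotically optimal rule that needs no pilot estimate.

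*Keywords:* density estimation; local cross-validation; oracle inequality; over-smoothing; primary resolution level; scan statistic; thresholding

## 1. Introduction

### 1.1. Role of the subdivision

For a wavelet of order $r$ and a piecewise smooth density, the best primary resolution level $p$ is of size $\nu=n^{1/(2r+1)}$. It gives an integrated squared error (ISE) of size $\nu/n$; see Hall and Patil (1995). Cross-validating the linear part of the estimator, as in Tribouley (1995), yields a much larger level when the density has a jump. Hall and Penev (2001) proposed cross-validating separately on several subregions and taking the smallest of the resulting levels. A single smooth subregion then protects against under-smoothing.

Their theory concerns a fixed, non-random subdivision, whereas their algorithm draws the subdivision from a pilot estimate based on the same data. Moreover, since one smooth subregion is enough, it is tempting to cut very finely and do without the pilot. This raises the question of how finely one may cut, and what is selected when one cuts too finely.

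### 1.2. The price of refinement

Consider the case most favourable to the method, where neither the density nor its $r$th derivative approaches zero. Every smooth subregion then calls for a level of size $\nu$. With $m$ equal subregions, the outcome is governed by

$$\lambda_n=(m\log m)/\nu .$$

If $\lambda_n\to0$, sampling error has no first-order effect on the minimum. If $\lambda_n$ tends to a small positive constant $\lambda$, sampling error lowers the minimum by a proportion of exact order $\lambda^{1/4}$. The fourth root means that the effect dies away very slowly as the subdivision is coarsened. If $\lambda_n\to\infty$, each subregion adds an amount of size $n^{-1}\log m$ to ISE. This continues until ISE reaches the order obtained by simply putting $p=1$.

### 1.3. Why the minimum breaks down

Suppose that on one subregion the density were replaced by its wavelet approximation at a low level $p$. Cross-validation would then be right to choose a low level there. If the alteration has Kullback–Leibler size below $\log m$, and its location is unknown, no test can detect it. So the unaltered density must also produce, somewhere, a subregion on which a low level is chosen.

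We make this argument exact. We also show that, in a range of $m$ beyond the threshold, no other mechanism produces a lower level. In that range the minimum behaves as a scan statistic, and settles on the detection boundary for a hidden patch.

### 1.4. Earlier work on local cross-validation

Local criteria for kernel estimators go back to Hall and Schucany (1989), Mielniczuk *et al.* (1989) and Vieu (1991); see also Fan *et al.* (1996). Zhang *et al.* (2023) proved selection consistency for a weighted, data-splitting form of cross-validation. These contributions give conditions under which a local choice succeeds. We know of no earlier result giving the length at which it ceases to succeed uniformly, or describing what it then selects.

Celisse (2014) and Arlot and Lerasle (2016) obtained oracle inequalities for global cross-validation of projection estimators. Our Theorem 4.1 is a local inequality of that type, proved by similar means. Mixing over many disjoint perturbations is a standard device in minimax testing; see Dümbgen and Spokoiny (2001) and Dümbgen and Walther (2008). Here we use it to find the behaviour of one procedure at one fixed density. Wavelet estimation with a growing number of jumps was studied by Hall *et al.* (1996).

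Section 2 summarizes the methods, and Section 3 defines them. Theorems and proofs are in Section 4. All results are asymptotic and concern density estimation.

## 2. Summary of methodology

Let $\mathscr R$ be the compact interval where the density $f$ is to be estimated. Multiple cross-validation has three steps.

1. Divide $\mathscr R$ into subregions.
2. On each subregion, choose a level in the continuum by cross-validating the linear estimator.
3. Use the smallest of these levels in the thresholded estimator on the whole of $\mathscr R$.

We also study the following replacement for the last step.

3′. Discard a small fraction of the largest levels, and use the weighted mean of order $2r+1$ of the rest.

Under the conditions given in Section 4.1, these rules have four main properties.

(A) Step 1 may use the data in any way. Every subregion made of intervals much longer than $(\log n)/\nu$, and similarly far from singularities, receives its own optimal level up to an error $o_p(\nu)$. That length cannot be reduced.

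(B) For equal subregions, and when $f^{(r)}$ stays away from zero, step 3 consistently estimates the smallest locally optimal level if and only if $\lambda_n\to0$.

(C) In the same setting, step 3 attains the optimal order of ISE if and only if $\lambda_n$ is bounded.

(D) If $m\to\infty$ and $\lambda_n\to0$, step 3′ attains the optimal constant as well. It permits zeros of $f^{(r)}$, and a growing number of singularities in unknown positions.

## 3. Details of methodology

Let $X_1,\dots,X_n$ be a random sample from $f$. For real $p\in[1,n]$, put $\phi_k(x)=p^{1/2}\phi(px-k)$ and $\psi_{ik}(x)=(2^ip)^{1/2}\psi(2^ipx-k)$. Write $b_k$, $b_{ik}$ for the coefficients of $f$, and $\hat b_k$, $\hat b_{ik}$ for the corresponding sample means. The linear and thresholded estimators are

$$\hat f_p=\sum_k\hat b_k\phi_k,\qquad \hat f^{\rm thr}_p=\hat f_p+\sum_{i=0}^{q-1}\sum_k\hat b_{ik}I(|\hat b_{ik}|>\delta)\psi_{ik},$$

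where $q$ is the number of integers $i\ge0$ with $2^ip\le n/(\log n)^2$. Performance is measured by $\mathrm{ISE}(p)=\int_{\mathscr R}(\hat f_p^{\rm thr}-f)^2$.

For $S\subseteq\mathscr R$, the local criterion and local risk are

$$\mathrm{CV}_S(p)=\int_S\hat f_p^2-\frac2n\sum_{j=1}^n\hat f_{p,-j}(X_j)I(X_j\in S),\qquad R_S(p)=\mathrm E\int_S(\hat f_p-f)^2,$$

where $\hat f_{p,-j}$ is computed without $X_j$. Let $\hat p_S$ be any minimizer of $\mathrm{CV}_S$ over $[1,n]$. Step 3 uses $\hat p=\min_S\hat p_S$, the minimum being over the subregions.

For step 3′, take $m$ intervals of equal length and discard the $t$ with the largest levels. With $N_S$ denoting the number of observations in $S$, put

$$\check p=\Big(\sum N_S\,\hat p_S^{\,2r+1}\Big/\sum N_S\Big)^{1/(2r+1)},$$

where the sums are over the remaining intervals.

## 4. Theoretical properties

### 4.1. Properties (A)–(D) in Section 2

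Assume that $\phi$ and $\psi$ come from an orthonormal multiresolution analysis, and are compactly supported and Hölder continuous. Assume that $\int x^s\psi=0$ for $0\le s<r$ and $\int x^r\psi=r!\kappa\ne0$, and that $\delta=C_0(n^{-1}\log n)^{1/2}$ for a constant $C_0\ge(2\sup f)^{1/2}$. We refer to this as condition (C₁).

Unless stated otherwise, $f$ may depend on $n$. Fix a constant $M$ and an open interval $\mathscr R'\supset\mathscr R$. Condition (C₂) is that $f\le M$ everywhere and $f\ge1/M$ on $\mathscr R'$. Condition (C₃) is that, outside a set $\mathscr D$ of $J$ points, $f$ has $r+1$ derivatives on $\mathscr R'$, all bounded by $M$.

Condition (C₄) describes the favourable case. It requires that $f$ not depend on $n$, that $\mathscr D$ lie in the interior of $\mathscr R$, that one of $f,\dots,f^{(r-1)}$ jump at each point of $\mathscr D$, and that $|f^{(r)}|$ be bounded away from zero on $\mathscr R\setminus\mathscr D$.

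Define

$$a(x)=\frac{\kappa^2f^{(r)}(x)^2}{(1-4^{-r})f(x)},\qquad a_S=\frac{\int_Saf}{\int_Sf},\qquad p_S=(2rna_S)^{1/(2r+1)},$$

and put $A_1=\int_{\mathscr R}f$ and $A_2=\int_{\mathscr R}af$. On a smooth subregion $S$, the asymptotically optimal level is $p_S$.

Our first result needs no smoothness. It holds simultaneously over sets, and so covers sets chosen from the data.

**Theorem 4.1.** *Assume* (C₁) *and* (C₂). *There is a constant $C$ such that, with probability tending to 1,*

$$R_S(\hat p_S)^{1/2}\le\inf_{1\le p\le n}R_S(p)^{1/2}+C(kn^{-1}\log n)^{1/2}$$

*for all $k\ge1$ and all unions $S\subseteq\mathscr R$ of $k$ disjoint intervals, each of length at least $|\mathscr R|(\log n)^3/n$.*

Call $S\subseteq\mathscr R$ *$h$-clean* if it is a union of disjoint intervals, each of length at least $h$ and at distance at least $h$ from $\mathscr D$.

**Theorem 4.2.** *Assume* (C₁)–(C₃). *If $h=h_n$ satisfies $h\nu/\log n\to\infty$, then*

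$$\sup\{|\hat p_S-p_S|:\ S\text{ is }h\text{-clean}\}=o_p(\nu).\tag{4.1}$$

*If* (C₄) *also holds, then* (4.1) *fails for every other positive sequence $h$.*

This is property (A). For (B) and (C), cut $\mathscr R$ into $m$ intervals of length $h=|\mathscr R|/m$, and delete any cut at distance less than $h$ from $\mathscr D$. Call this the *regular subdivision*. The deletion corresponds to Hall and Penev's assumption that singularities avoid the boundaries of subregions. Put $a_*=\inf_{\mathscr R\setminus\mathscr D}a$ and

$$p_*=(2rna_*)^{1/(2r+1)},\qquad \pi_n=\Big(\frac{a_*nh}{2\log m}\Big)^{1/(2r)},\qquad \omega=\Big(\frac n{\log n}\Big)^{1/(2r+1)}.$$

Note that $\pi_n\asymp\nu\lambda_n^{-1/(2r)}$.

**Theorem 4.3.** *Assume* (C₁)–(C₄), *and use the regular subdivision with $m\to\infty$ and $m\le n/(\log n)^3$.*

(a) *If $\lambda_n\to0$, then $\hat p/p_*\to1$ in probability.*

(b) *If $\lambda_n\to\lambda\in(0,\infty)$ then, with probability tending to 1,*

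$$c\min(\lambda,1)^{1/4}\le1-\hat p/p_*\le C\lambda^{1/4},\qquad \hat p/p_*\ge c(1+\lambda)^{-1/(2r)},$$

*where $c,C>0$ do not depend on $\lambda$.*

(c) *Suppose $\lambda_n\to\infty$. Then $\hat p=O_p(\pi_n)$. If $m=o(\omega)$, then $\hat p\ge\{1-o_p(1)\}\pi_n$. If $m=O(\omega/\log\log n)$, then $\hat p/\pi_n\to1$ in probability.*

We do not identify a limit for $\hat p/p_*$ in case (b). The bounds are, however, enough to give the order of ISE throughout. Write $U\asymp_pV$ if $U/V$ and $V/U$ are both $O_p(1)$.

**Theorem 4.4.** *Under the conditions of Theorem 4.3,*

$$\mathrm{ISE}(\hat p)\asymp_p n^{-2r/(2r+1)}+\min\{n^{-1}m\log m,\ (n^{-1}\log n)^{2r/(2r+1)}\}.$$

*If also $\lambda_n\to\infty$ and $m=O(\omega/\log\log n)$, then*

$$\mathrm{ISE}(\hat p)=\{1+o_p(1)\}\frac{A_2}{a_*|\mathscr R|}\cdot\frac{2m\log m}n .$$

Even in case (a) the minimum estimates $p_*$, whereas the best level is $p_{\mathscr R}$. If $f^{(r)}$ has a zero in $\mathscr R\setminus\mathscr D$, Theorem 4.2 shows that $\hat p=o_p(\nu)$ whenever $m\to\infty$ and $\lambda_n\to0$. Step 3′ removes both defects.

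**Theorem 4.5.** *Assume* (C₁)–(C₃), *with $A_2$ bounded away from zero and $J=o\{\nu/(\log n)^2\}$. Suppose $m\to\infty$, $\lambda_n\to0$ and $3J\le t=o(m)$. Then*

$$\check p/p_{\mathscr R}\to1,\qquad \mathrm{ISE}(\check p)\Big/\inf_{1\le p\le n}\mathrm{ISE}(p)\to1$$

*in probability.*

The single choice $m=\lceil\nu(\log n)^{-3/2}\rceil$, $t=\lceil\nu(\log n)^{-2}\rceil$ meets these requirements, for large $n$, for all such densities.

### 4.2. Theoretical performance of local cross-validation

Below, $c$ and $C$ are generic positive constants, and $\|\cdot\|$ and $\|\cdot\|_S$ are the norms of $L^2(\mathbb R)$ and $L^2(S)$. Put $\mathbb P_ng=n^{-1}\sum_jg(X_j)$ and $\mathbb D_ng=\mathbb P_ng-\int gf$.

A bound holds *with high probability* if, for any $A$, its constants can be chosen so that it fails with probability $O(n^{-A})$. The coefficients, criteria and risks are Hölder continuous in $p$, with constants bounded by a power of $n$. A grid of polynomial size therefore makes such bounds uniform in $p$.

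Let $\phi$ and $\psi$ vanish outside $[-v,v]$ and have Hölder exponent $\alpha\le1$. By the support of a basis function we mean the corresponding image of $[-v,v]$. Put $K(x,y)=\sum_k\phi(x-k)\phi(y-k)$. Let $P_p$ be the projection with kernel $K_p(x,y)=pK(px,py)$, and let $Q_p=I-P_p$.

The operator $P_p$ fixes polynomials of degree less than $r$, and $|K_p(x,y)|\le CpI(|x-y|\le2v/p)$. The function $K(x,x)=\int K(x,y)^2dy$ has period 1 and mean 1. It is bounded away from zero, since $\int K(x,y)\,dy=1$.

The function $B=Q_1(x^r/r!)$ is continuous, with period 1, mean zero and $\int_0^1B^2=\kappa^2/(1-4^{-r})$. Where the relevant supports lie in $\mathscr R'\setminus\mathscr D$, Taylor expansion gives

$$\begin{aligned}Q_pf(x)&=p^{-r}f^{(r)}(x)B(px)+O(p^{-r-1}),\\ b_{ik}&=\kappa(2^ip)^{-r-1/2}\big[f^{(r)}\{k/(2^ip)\}+O\{(2^ip)^{-1}\}\big].\end{aligned}\tag{4.2}$$

We use the exponential inequality of Giné *et al.* (2000) in the following form. Let $f\le M$, let $H$ be a bounded kernel, and let $\bar H$ be $H$ centred in each argument under $f$. For $x\ge1$, with probability at least $1-Ce^{-x}$,

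$$\frac1{n^2}\Big|\sum_{i\ne j}\bar H(X_i,X_j)\Big|\le C\Big(\frac{\|H\|_2x^{1/2}+\|H\|_{\rm op}x}n+\frac{\|H\|_{2,\infty}x^{3/2}}{n^{3/2}}+\frac{\|H\|_\infty x^2}{n^2}\Big).\tag{4.3}$$

Here $\|H\|_2$ and $\|H\|_{\rm op}$ are the Hilbert–Schmidt and operator norms on $L^2(\mathbb R)$, $\|H\|_{2,\infty}$ is the supremum of the $L^2$ norms of the rows and columns, and $C$ depends only on $M$.

Put $\Delta_S(p)=\mathrm{CV}_S(p)-R_S(p)-\int_Sf^2+2\mathbb P_n(1_Sf)$. The last two terms do not involve $p$.

**Lemma 4.1.** *Assume* (C₁) *and* (C₂). *Let $S\subseteq\mathscr R$ be an interval with $|S|\ge|\mathscr R|(\log n)^3/n$, and let $p\in[1,n]$ and $1\le x\le A\log n$. With probability at least $1-Ce^{-x}$,*

$$|\Delta_S(p)|\le C\big[\{xR_S(p)/n\}^{1/2}+x/n\big].\tag{4.4}$$

*Proof.* Let $G(y,y')=\int_SK_p(u,y)K_p(u,y')\,du$. Then

$$\mathrm{CV}_S(p)=\frac1{n^2}\sum_{i,j}G(X_i,X_j)-\frac2{n(n-1)}\sum_{i\ne j}1_S(X_i)K_p(X_i,X_j),$$

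and $\mathrm E\Delta_S(p)=0$. Hoeffding's decomposition writes $\Delta_S(p)$ as $O(n^{-1})$ plus three parts.

The linear part is $2\mathbb D_ng$, where $g=Q_p(1_SQ_pf)$. Since $\|g\|^2\le R_S(p)$ and $|g|\le C$, Bernstein's inequality gives the required bound.

The diagonal part is $n^{-1}\mathbb D_n$ applied to $G(y,y)$. This function is at most $Cp$ and has integral at most $Cp|S|$. As $p\le n$, Bernstein's inequality bounds this part by $Cn^{-1}\{(p|S|x)^{1/2}+x\}$.

The degenerate part has kernels $G$ and $1_S(y)K_p(y,y')$. Their four norms in (4.3) are at most constant multiples of $(p|S|)^{1/2}$, $1$, $p^{1/2}$ and $p$. Because $n|S|\ge cx^3$, this part satisfies the same bound as the diagonal part.

Finally, $\operatorname{var}K_p(u,X_1)\ge cp-C$ for $u\in\mathscr R$, so $p|S|\le C\{nR_S(p)+1\}$. ∎

*Proof of Theorem 4.1.* Apply the lemma with $x=A\log n$, on a grid of polynomial size in $p$ and the endpoints of $S$. If the grid is fine enough then, with probability tending to 1, moving an endpoint to the grid crosses at most one observation. With high probability no interval of length $4v/p$ holds more than $C(n/p+\log n)$ observations, so that $|\hat f_{p,-j}|\le C\log n$. The move therefore alters $\Delta_S$ by $O(n^{-1}\log n)$.

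Hence (4.4) holds with $x=\log n$, and a larger $C$, for all the intervals and levels at once. Both $\Delta_S$ and $R_S$ are additive in $S$. By the Cauchy–Schwarz inequality, (4.4) holds with $x=k\log n$ for unions of $k$ intervals. Use $\mathrm{CV}_S(\hat p_S)\le\mathrm{CV}_S(p)$ and complete the square. ∎

*Proof of the first part of Theorem 4.2.* Let $S$ be an $h$-clean interval. For $ph\ge C$, averaging the periodic functions $K(px,px)$ and $B(px)^2$ gives

$$R_S(p)=\frac pn\Big\{\int_Sf+O(p^{-1})\Big\}+p^{-2r}\Big\{\int_Saf+O(p^{-1})\Big\}.\tag{4.5}$$

For any $p$, let $p'=2^jp$ with $j\ge0$. Apply Bessel's inequality to $1_SQ_pf$ and those $\psi_{ik}$, $i\ge j$, that are supported in $S$. By (4.2),

$$R_S(p)\ge(p')^{-2r}\Big(\int_Saf-C/p'\Big).\tag{4.6}$$

Now let $S$ be any $h$-clean set, and put $\bar R_S(u)=nR_S(u\nu)/(\nu\int_Sf)$. Suppose $h\nu\to\infty$, and fix $\varepsilon>0$. Summing over the at most $|S|/h$ components gives, uniformly,

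$$\begin{aligned}\bar R_S(u)&=\{1+o(1)\}u+\{a_S+o(1)\}u^{-2r}&&(u\ge\varepsilon),\\ \bar R_S(u)&\ge a_S(2\varepsilon)^{-2r}-o(1)&&(u<\varepsilon).\end{aligned}\tag{4.7}$$

Theorem 4.1 gives

$$\bar R_S(\hat p_S/\nu)^{1/2}\le\inf_u\bar R_S(u)^{1/2}+C\{\log n/(h\nu)\}^{1/2}.\tag{4.8}$$

The last term tends to zero, and the $a_S$ are bounded. Along any sequence of sets with $a_S\to a_0\ge0$, (4.7) and (4.8) force $\hat p_S/\nu\to(2ra_0)^{1/(2r+1)}$. This proves (4.1). ∎

### 4.3. Hiding a patch in one subregion

Assume the conditions of Theorem 4.3, and suppose $m\ge n^c$. Let $\mathscr T$ be a fixed compact interval in the interior of $\mathscr R$, avoiding $\mathscr D$ and the origin. For a subregion $S$, write $z$ for its right endpoint. Given a perturbation $\mu$, let $\tilde R_S$ denote the risk under the density $\tilde f=(f+\mu)/\int(f+\mu)$.

**Lemma 4.2.** *Fix $\varepsilon\in(0,1)$. Suppose that to each of $N\ge cm$ subregions $S\subseteq\mathscr T$ there correspond levels $p_\circ<p_+$ and a function $\mu$, the functions having disjoint supports in $\mathscr R$. Suppose that, uniformly in $S$:*

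(i) *$p_\circ\to\infty$, $nhp_\circ^{-2r}\le C\log n$ and $|\mu|\le Cp_\circ^{-r}$;*

(ii) *$\frac12n\int\mu^2/f\le(1-\varepsilon)\log m$;*

(iii) *$\inf_{p\ge p_+}\tilde R_S(p)$ is at least $(1+\varepsilon)\tilde R_S(p_\circ)$, and is of larger order than $n^{-1}\log\log n$.*

*Then under $f$, with probability tending to 1, $\hat p_S<p_+$ for at least one of these subregions.*

*Proof.* We first show that $\hat p_S<p_+$ with probability tending to 1 under $\tilde f$, uniformly in $S$. The density $\tilde f$ satisfies (C₂) with $2M$ in place of $M$. Let $\tilde\Delta_S$ be its version of $\Delta_S$. By (iii), it suffices to prove that for each $\eta>0$, with probability tending to 1,

$$|\tilde\Delta_S(p)|\le\eta\tilde R_S(p)+C_\eta n^{-1}\log\log n\quad\text{for all }p\in[p_\circ,n].\tag{4.9}$$

If $ph\ge(\log n)^2$ then $n\tilde R_S(p)\ge c(\log n)^2$, and (4.9) follows from the uniform form of (4.4).

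Group the remaining levels into *classes*, according to the square of side $(\log n)^{-b}$ that contains $(\log p,\ pz\bmod1)$. There are at most $(\log n)^{2b+2}$ classes. Recall that $K$ is Hölder continuous and $K(x+1,y+1)=K(x,y)$. So if $b$ is large, two levels $p,p'$ in one class satisfy

$$|K_p(x,y)-K_{p'}(x,y)|\le\xi p\,I(|x-y|\le C/p)\quad(x\in S),\qquad\xi=(\log n)^{-10}.$$

Since $P_p-P_{p'}$ annihilates polynomials of degree less than $r$, (i) gives $|Q_p\tilde f|\le Cp_\circ^{-r}$ and $|(Q_p-Q_{p'})\tilde f|\le C\xi p_\circ^{-r}$ on $S$. Hence $\tilde R_S(p)-\tilde R_S(p')=O(n^{-1})$.

Decompose $\tilde\Delta_S(p)-\tilde\Delta_S(p')$ as in Lemma 4.1. The function in the linear part has $L^2$ norm at most $C\xi(n^{-1}\log n)^{1/2}$ and supremum at most $C\xi$. Every bound on the diagonal and degenerate kernels gains a factor $C\xi$. The difference is therefore $O(n^{-1})$ with high probability, uniformly within classes. Applying Lemma 4.1 with $x=(2b+3)\log\log n$ to one level from each class proves (4.9).

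It remains to show that the average of the $N$ perturbed laws of the sample is at total variation distance $o(1)$ from the unperturbed law. Put $n'=n+n^{2/3}$, and consider Poisson processes with intensities $n'f$ and $n'(f+\mu)$. By (ii), $|\int\mu|\le C(n^{-1}\log n)^{1/2}$. So each process has at least $n$ points with probability tending to 1, and $n$ of them chosen at random form the required sample. It therefore suffices to compare the Poisson laws.

Under intensity $n'f$, the likelihood ratios $\Lambda_S$ are independent and have mean 1. Since $\mu/f\to0$ uniformly,

$$\mathrm E\Lambda_S^{1+\varepsilon}=\exp\Big[n'\int\{(1+\mu/f)^{1+\varepsilon}-1-(1+\varepsilon)\mu/f\}f\Big]\le m^{\varepsilon(1-\varepsilon^2)+o(1)}.$$

For independent centred variables and $1\le s\le2$, we have $\mathrm E|\sum Y_j|^s\le2\sum\mathrm E|Y_j|^s$ (von Bahr and Esseen 1965). Thus

$$\mathrm E\Big|N^{-1}\sum_S\Lambda_S-1\Big|^{1+\varepsilon}\le CN^{-\varepsilon}m^{\varepsilon(1-\varepsilon^2)+o(1)}\to0.\qquad∎$$

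In applying the lemma we use the following consequence of (i). For $p\ge p_\circ$, the variance part of $\tilde R_S(p)$ lies between constant multiples of $ph/n$. It equals $\{1+o(1)\}f(z)ph/n$ when $ph\to\infty$.

### 4.4. Behaviour of the minimum

*Proof of Theorem 4.3.* For large $n$, each subregion either is an $h$-clean interval of length $h$, or contains one point of $\mathscr D$ at distance at least $h$ from its ends.

*Step 1: subregions containing a singularity.* Suppose $h\nu\to\infty$, as is the case in (a), in (b), and in (c) when $m=o(\omega)$. Let $S$ contain $y\in\mathscr D$, and let $f^{(s)}$ be the lowest derivative that jumps there, so that $s\le r-1$. We show that $\hat p_S>\nu\log n$ with probability tending to 1.

The continuous periodic function $\theta\mapsto\|Q_1(\cdot-\theta)_+^s\|$ does not vanish. For $s=0$ this follows from continuity of $\phi$. For $s\ge1$ we use a standard argument about integer translates; compare Ron (1989). If the function vanished, differencing would express a shifted B-spline of degree $s$ as a finite sum $\sum c_k\phi(\cdot-k)$. At least two $c_k$ would be non-zero, since translates of the B-spline are not orthogonal. Then $\sum c_ke^{-ik\zeta}$ would have a complex zero $\zeta_0$, and the Fourier transform of the B-spline would vanish on $\zeta_0+2\pi\mathbb Z$. But its zero set is $2\pi\mathbb Z\setminus\{0\}$.

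Near $y$, the density is a polynomial of degree at most $s$, plus a non-zero multiple of $(x-y)_+^s$, plus $O(|x-y|^{s+1})$. For $p\le\nu\log n$, choose $j\ge0$ with $2^jp\in(\frac12\nu\log n,\nu\log n]$. Bessel's inequality, for the $\psi_{ik}$ with $i\ge j$ whose supports contain $y$, gives

$$R_S(p)\ge c(\nu\log n)^{-2s-1}\ge cn^{-1}\nu^2(\log n)^{1-2r}.$$

At $p=\nu(\log n)^2$ we have $R_S(p)\le C(p^{-2s-1}+p/n)$, which is of smaller order than $(\nu\log n)^{-2s-1}$. Theorem 4.1 gives the claim. In proving lower bounds for $\hat p$ we may therefore consider clean subregions only.

*Step 2: part (a), and lower bounds in (b).* If $\lambda_n\to\lambda<\infty$, the last term in (4.8) is at most $C\lambda^{1/2}+o(1)$. The $a_S$ lie between positive constants. For $u\le p_S/\nu$, the function $u+a_Su^{-2r}$ exceeds its minimum by at least $c(u-p_S/\nu)^2$. Since $p_S\ge p_*$, (4.7) and (4.8) give both lower bounds for $\hat p$ in (b). When $\lambda=0$, part (a) follows from (4.1) and the fact that $\min_Sp_S/p_*\to1$.

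*Step 3: upper bound in (b).* Let $w$ be the lowest non-zero harmonic in the real Fourier series of $B$, so that $\int_0^1wB=\int_0^1w^2>0$. For constants $\eta\le\frac14$ and $\theta\le1$, put

$$p_\circ=(1-2\eta)p_S,\qquad p_+=(1-\eta)p_S,\qquad\mu(x)=-\theta p_\circ^{-r}f^{(r)}(z)w(p_\circ x)1_S(x).$$

On $S$, the function $Q_p(1_SQ_pf)$ equals $Q_pf$ except within $2v/p$ of the ends. Therefore, for $p\ge p_\circ$,

$$\|Q_p(f+\mu)\|_S^2=\|Q_pf\|_S^2+2\int\mu Q_pf+\|Q_p\mu\|_S^2+o(h\nu/n).$$

If $p\ge p_+$, every frequency of $B(p\,\cdot)$ differs from those of $w(p_\circ\,\cdot)$ by at least $c\eta\nu$. Approximate $B$ uniformly by its Fejér means, and use $h\nu\to\infty$. This shows that $\int\mu Q_pf=o(h\nu/n)$ uniformly, so $\tilde R_S(p)\ge\{1-o(1)\}\inf R_S$.

At $p=p_\circ$, the second and third terms total at most $-c\theta h\nu/n$, by (4.2) and the bound $\|Q_p\mu\|\le\|\mu\|$. By (4.7), $R_S(p_\circ)\le\inf R_S+\{C\eta^2+o(1)\}h\nu/n$. Thus (iii) holds if $\theta$ is a large enough multiple of $\eta^2$.

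The left side of (ii) is then at most $C\eta^4h\nu\le C\eta^4\lambda^{-1}\log m$. So (ii) holds if $\eta$ is a small enough multiple of $\min(\lambda,1)^{1/4}$. Condition (i) is clear. Choose $\mathscr T$ so that $p_S\le(1+\eta/2)p_*$ for $S\subseteq\mathscr T$, and apply Lemma 4.2.

This completes (b). It also proves the second part of Theorem 4.2. Indeed, along a subsequence where the lengths in that theorem are $O\{(\log n)/\nu\}$, we may choose a regular subdivision of type (b) with longer intervals. By Step 1, its minimum is attained on a clean interval, and there $p_S-\hat p_S\ge c\nu$.

*Step 4: sharp upper bound in (c).* From now on $\lambda_n\to\infty$, so $\log m\asymp\log n$ and $\pi_nh\asymp(\omega/m)^{1+1/(2r)}$. Suppose first that $\pi_nh/\log\log n\to\infty$. This holds if $m=O(\omega/\log\log n)$.

Fix $\eta>0$, and choose $\mathscr T$ so that $a\le(1+\eta)a_*$ there. Put $p_\circ=(1+\eta)\pi_n$ and $p_+=(1+\eta)p_\circ$. Let $S^+$ be the $2v/p_\circ$-neighbourhood of $S$, and take

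$$\mu=-1_{S^+}Q_{p_\circ}f.\tag{4.10}$$

Then $f+\mu=P_{p_\circ}f$ on $S^+$, so level $p_\circ$ has no bias on $S$. Comparing variances gives (iii). Also

$$\tfrac12n\int\mu^2/f=\{\tfrac12+o(1)\}nha(z)p_\circ^{-2r}\le\{(1+\eta)^{1-2r}+o(1)\}\log m,$$

which gives (ii). Taking alternate subregions makes the supports disjoint. By Lemma 4.2, $\hat p\le(1+\eta)^2\pi_n$ with probability tending to 1.

*Step 5: upper bound in (c) for shorter subregions.* By passing to subsequences, we may now assume $\pi_nh=O(\log\log n)$. Variance alone no longer gives (iii), so we also plant a jump at $z$.

We take $p_\circ=C_1\pi_n+O(1)$. Since $z$ is bounded away from zero, the $O(1)$ term lets us prescribe $p_\circ z\bmod1$. There are two cases, separated by a small constant $c_0$ that does not depend on $C_1$.

Suppose $C_1\pi_nh\ge c_0$. Let $W$ be the finite-dimensional span of the functions $\phi(\cdot-k)$ on $[0,1]$. For small $\tau>0$, the form $\int_\tau^1g^2$ is positive definite on $W$. So some $g_1\in W$ satisfies $\int_\tau^1g_1g=\int_0^\tau g$ for all $g\in W$. The function $e=1_{(0,\tau]}-g_11_{(\tau,1]}$ is then orthogonal to every $\phi(\cdot-k)$. Make $p_\circ z$ an integer, and add $p_\circ^{-r}e\{p_\circ(x-z)\}$ to (4.10).

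Suppose instead that $C_1\pi_nh<c_0$. Arrange that $|B(p_\circ z)|=\sup|B|$. The operator $1_SP_{p_\circ}1_S$ has norm at most $Cc_0$ on bounded functions. For small $c_0$, the equation $\mu=1_S(P_{p_\circ}\mu-Q_{p_\circ}f)$ therefore has a solution supported in $S$, and $|\mu(z-)|\ge cp_\circ^{-r}$.

In both cases $\mu$ has the following properties.

- $Q_{p_\circ}(f+\mu)=0$ on $S$. Hence $n\tilde R_S(p_\circ)=O(\log\log n)$.
- $|\mu|\le Cp_\circ^{-r}$, and $\mu$ is supported within $Ch$ of $S$. Hence (i) and (ii) hold for large $C_1$, and a fixed fraction of the subregions give disjoint supports.
- $\mu$ has a jump $\beta$ at $z$, with $|\beta|\ge cp_\circ^{-r}$. On either side, within distance $d\le c\min(h,p_\circ^{-1})$ of $z$, it varies by at most $Cp_\circ^{-r}(p_\circ d)^\alpha$.

To verify (iii), put $\chi=Q_p1_{(z,\infty)}$. This function vanishes beyond distance $2v/p$ from $z$. It has a unit jump and is otherwise Hölder continuous on the scale $1/p$, so $\|\chi\|^2\ge c/p$. By orthogonality, $\|\chi\|^2=-\int_{-\infty}^z\chi$. The Cauchy–Schwarz inequality now gives $\int_{z-2v/p}^z\chi^2\ge c/p$.

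If $p\ge C_2\max(p_\circ,h^{-1})$, then on that interval

$$Q_p(f+\mu)=\beta\chi+O\{p_\circ^{-r}(p_\circ/p)^\alpha\}.$$

For large $C_2$ it follows that

$$n\tilde R_S(p)\ge c(np_\circ^{-2r}/p+ph)\ge c(nhp_\circ^{-2r})^{1/2}\ge c(\log n)^{1/2}.$$

In the first case this gives (iii), with $p_+$ a constant multiple of $p_\circ$.

In the second case we must also treat $p\le C_2/h$. There the jump of $\mu$ and the Hölder continuity of $P_p\mu$ give $\|Q_p\mu\|^2\ge chp_\circ^{-2r}$. As $\mu$ is supported in $S$,

$$\|Q_p\mu\|^2=\int_S\mu Q_p\mu\le\|\mu\|\,\|Q_p\mu\|_S,$$

so $\|Q_p\mu\|_S\ge ch^{1/2}p_\circ^{-r}$. On the other hand, $\|Q_pf\|_S\le Ch^{1/2}p^{-r}$. Hence $n\tilde R_S(p)\ge c\log n$ once $p$ exceeds a large multiple of $p_\circ$, and (iii) again holds. Lemma 4.2 gives $\hat p=O_p(\pi_n)$.

*Step 6: sharp lower bound in (c).* Suppose $m=o(\omega)$. Then $\pi_nh\to\infty$, while $\pi_nh$ and $\nu h$ are both $o(\log n)$. On clean subregions, (4.5) and Theorem 4.1 give $R_S(\hat p_S)\le Cn^{-1}\log n$. By (4.6), $\hat p_S\ge c_1\pi_n$ for some $c_1>0$.

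Fix a small $\eta>0$. We must exclude $p\in[c_1\pi_n,(1-\eta)\pi_n]$. It suffices to show that $\mathrm{CV}_S(p)$ exceeds $\inf\mathrm{CV}_S$ by a multiple of $n^{-1}\log n$ on a polynomial grid of such levels. We compare $p$ with $2^jp$ for $L<j\le2L$, where $L$ is a large fixed integer. Several comparisons are needed, because noise at the ends of $S$ can spoil any one of them.

At these levels, with high probability, $\mathrm{CV}_S$ differs by $O(ph/n)$ from its version with no observation left out. With $d_j=\hat f_{2^jp}-\hat f_p$, direct expansion therefore gives

$$\mathrm{CV}_S(p)-\mathrm{CV}_S(2^jp)=\|d_j\|_S^2+2E_j+o(n^{-1}\log n),\tag{4.11}$$

where $E_j=\mathbb P_n\{Q_{2^jp}(1_Sd_j)\}$.

The sum $\sum_jE_j$ equals $n^{-2}\sum_{l,l'}T(X_l,X_{l'})$, where $T$ is the kernel of

$$\sum_{j=L+1}^{2L}Q_{2^jp}1_S(P_{2^jp}-P_p).$$

The entry $\int\psi_{i'k'}T\psi_{ik}$ vanishes unless $i<i'$ and both supports contain an end of $S$. There are boundedly many such wavelets at each level, and the entry is at most $C(i'-i)2^{-(i'-i)/2}$ in absolute value. By Schur's test, $\|T\|_{\rm op}\le C$, with $C$ independent of $L$.

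For fixed $L$, the operator $T$ has bounded rank. Its kernel is $O(p)$, and vanishes unless both arguments lie within $C/p$ of an end of $S$. By (4.2), $Tf$ and $T^*f$ are $O(p^{-r-1/2})$ in $L^2$ and $O(p^{-r})$ in supremum, and $\int fTf=O(p^{-2r-1})$. Note that $p^{-2r-1}=o(n^{-1}\log n)$. So the mean, linear and diagonal parts of $\sum_jE_j$ are $o(n^{-1}\log n)$ with high probability. By (4.3), the degenerate part is at most $Cn^{-1}\log n$ in absolute value for large $n$, with $C$ independent of $L$. Consequently

$$\max_{L<j\le2L}E_j\ge-CL^{-1}n^{-1}\log n.\tag{4.12}$$

Next let $g=\sum b_{ik}\psi_{ik}$, summed over wavelets with $i<L$ that are supported in $S$. For each $j$,

$$\|g\|\,\|d_j\|_S\ge\int gd_j=\|g\|^2+\mathbb D_ng.\tag{4.13}$$

Group the levels in $[c_1\pi_n,(1-\eta)\pi_n]$ into classes as in Lemma 4.2. Let $p'$ represent the class of $p$, and put $g_0(x)=(p')^{-r}f^{(r)}(z)B(p'x)1_S(x)$. By (4.2), $\|g-g_0\|\le\{2^{-rL}+o(1)\}\|g_0\|$. By the definition of $\pi_n$,

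$$\|g_0\|^2\ge\{1+o(1)\}(1-\eta)^{-2r}\,2f(z)n^{-1}\log m.$$

Since $\sup|g_0|\to0$, Bernstein's inequality gives

$$\Pr\{|\mathbb D_ng_0|>(1-\tfrac12\eta)\|g_0\|^2\}\le2\exp\Big[-\{1+o(1)\}\frac{(1-\eta/2)^2}{(1-\eta)^{2r}}\log m\Big].$$

The fraction exceeds 1, so the sum of these probabilities over subregions and classes tends to zero. Bernstein's inequality also gives $|\mathbb D_n(g-g_0)|\le\{C2^{-rL}+o(1)\}\|g_0\|^2$ with high probability.

For large $L$, the right side of (4.13) is thus at least $\frac14\eta\|g_0\|^2$. Hence $\|d_j\|_S^2\ge c\eta^2n^{-1}\log n$ for all $j$, with $c$ independent of $L$. By (4.12), a further increase in $L$ makes (4.11) at least $\frac12c\eta^2n^{-1}\log n$ for some $j$. ∎

### 4.5. Performance of the nonlinear estimator

We need a version of the ISE expansion of Hall and Patil (1995) that is uniform in $p$.

**Lemma 4.3.** *Assume* (C₁)–(C₃), *with $A_2$ bounded away from zero and $J=o\{\nu/(\log n)^2\}$. With probability tending to 1,*

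$$\mathrm{ISE}(p)\asymp p/n+\max(p,\omega)^{-2r}\quad\text{for all }p\in[1,n].$$

*For a constant $C_3$, uniformly in $p\in[C_3\omega,n]$,*

$$\mathrm{ISE}(p)=\{1+o_p(1)\}(A_1p/n+A_2p^{-2r}).$$

*Proof.* ISE is at least the sum of squared coefficient errors over basis functions supported in $\mathscr R$. It is at most the sum over those whose supports meet $\mathscr R$. By (4.3) and Bernstein's inequality, as in Lemma 4.1, the scaling functions contribute

$$n^{-1}\big[A_1p+O\{J+(p\log n)^{1/2}+(\log n)^2\}\big]$$

to either sum, with high probability.

With high probability, every wavelet coefficient error with $i<q$ is at most $C\delta$. Call a wavelet *exceptional* if its support contains a point of $\mathscr D$ or an end of $\mathscr R$. There are $O(J+1)$ of these at each level, and always $b_{ik}^2\le C/(2^ip)$. They therefore contribute $O\{(J+1)n^{-1}(\log n)^2\}=o(\nu/n)$.

Fix a small $\eta>0$, and call a coefficient with $i<q$ *wild* if $|\hat b_{ik}-b_{ik}|>(1-\eta)\delta$. Suppose for the moment that the sample size is Poisson with mean $n$, keeping the divisor $n$. Since $2^ip\delta^2\to0$ and $C_0^2\ge2\sup f$, Bernstein's inequality bounds the expected number of wild coefficients by $n^{3\eta}$.

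The coefficients fall into $O(\log n)$ groups, within each of which the supports are disjoint and the coefficients independent. By Chernoff's bound, at most $Cn^{4\eta}\log n$ are wild, with high probability. Conditioning on sample size $n$ multiplies the failure probability by only $O(n^{1/2})$. For small $\eta$, wild coefficients thus contribute $o(\nu/n)$.

A remaining coefficient is discarded if $|b_{ik}|\le\eta\delta$. By (4.2), this is so when $2^ip\ge C_3\omega$. In every case its squared error is at most $C\min(b_{ik}^2,\delta^2)$. At level $i$, the non-exceptional $b_{ik}^2$ sum to

$$(2^ip)^{-2r}\big[(1-4^{-r})A_2+O\{(J+1)/(2^ip)\}\big].$$

Summing over $i$, and noting that $J=o(\omega)$ and $\omega\delta^2\asymp\omega^{-2r}$, gives both statements. ∎

*Proof of Theorem 4.4.* By passing to subsequences, it suffices to combine Lemma 4.3 with Theorem 4.3 in three cases.

If $\lambda_n$ converges, then $\hat p\asymp_p\nu$ and $\mathrm{ISE}(\hat p)\asymp_p\nu/n$.

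If $\lambda_n\to\infty$ and $m=o(\omega)$, then $\hat p\asymp_p\pi_n$, where $\omega=o(\pi_n)$ and $\pi_n=o(\nu)$. Hence $\mathrm{ISE}(\hat p)=\{1+o_p(1)\}A_2\hat p^{-2r}\asymp_pn^{-1}m\log m$. The exact constant follows when $\hat p/\pi_n\to1$.

If $m\ge c\omega$, then $\hat p=O_p(\omega)$ and $\mathrm{ISE}(\hat p)\asymp_p\omega^{-2r}$. Here $\omega^{-2r}=O(n^{-1}m\log m)$. ∎

*Proof of Theorem 4.5.* Put $h=|\mathscr R|/m$. Since $\lambda_n\to0$, we have $h\nu/\log n\to\infty$. All but at most $3J$ of the intervals are $h$-clean. On these, Theorem 4.2 gives $\hat p_S=p_S+o_p(\nu)$ uniformly. Since $t\ge3J$, every retained level is at most $C\nu$ with probability tending to 1.

Uniformly in $S$, we have $N_S=\{1+o_p(1)\}n\int_Sf$. The intervals that are discarded or not clean have total probability $o(1)$. Summing over the others,

$$\check p^{\,2r+1}=\frac{\sum2rna_S\int_Sf}{\sum\int_Sf}+o_p(n)=2rn\{A_2/A_1+o_p(1)\}.$$

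Thus $\check p/p_{\mathscr R}\to1$ in probability. The level $p_{\mathscr R}$ minimizes $A_1p/n+A_2p^{-2r}$, so Lemma 4.3 completes the proof. ∎
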